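# THE MATRIX PAIRS FOR WHICH THE COMBINED HOMOTOPY OF THE HORIZONTAL LINEAR COMPLEMENTARITY PROBLEM IS BOUNDED FROM EVERY STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the combined homotopy of Wang and Jiang for a matrix pair $(M,N)$ with $N$ invertible. We prove that the component of its zero set through the starting point is bounded, for every strictly feasible problem and every positive starting point, if and only if $N^{-1}M$ belongs to Eaves' class $\mathbf L$. For such pairs feasibility alone suffices, and the component leads to a solution. For convergence from almost every starting point, we find the largest class invariant under exchanges of complementary variables, which is $\mathbf P_0\cap\mathbf L$, and the largest class invariant under sign changes, which is the row sufficient class. The class $\mathbf P_0\cap\mathbf L$ is also exactly the one for which every strictly feasible problem has a unique weighted center for every positive weight. Without invariance, the almost-everywhere class is strictly larger than $\mathbf L$, and we do not determine it.

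**Mathematical subject classification:** Primary: 90C33; Secondary: 65H20, 90C51.

**Key words:** complementarity problem; homotopy method; Eaves' class $\mathbf L$; row sufficient matrix.

## 1. Introduction

This paper concerns the horizontal linear complementarity problem (HLCP): given $n\times n$ matrices $M,N$ and $q\in R^n$, find $x,y\ge0$ with $Mx-Ny+q=0$ and $x^Ty=0$. We ask which pairs $(M,N)$ allow a homotopy method to be started at an arbitrary positive point.

Many sufficient conditions are known. Kojima, Megiddo and Noma [1] gave conditions for the existence of interior paths of nonlinear problems. Kojima et al. [2] obtained weighted centers for $P_0$-matrices under a boundedness assumption, which they verified for $P_*$-matrices. Stoer and Wechs [3] proved that infeasible-interior-point paths converge for sufficient pairs. Wang and Jiang [4], following Zhao and Isac [5], introduced $P(\tau,\alpha,\beta)$ pairs. For these pairs they proved that a combined homotopy solves every strictly feasible problem from almost every starting point. Dutta, Das and Jana [6] studied when the end of a different homotopy path is a solution. For Lemke's pivoting method, the main classes include Eaves' class $\mathbf L$ [7] and the class treated by Aganagić and Cottle [8].

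Our aim is a condition that is both necessary and sufficient. Theorem 3.8 shows that the homotopy of [4] is bounded from every starting point, for all strictly feasible problems, exactly when $N^{-1}M\in\mathbf L$. Thus Eaves' condition, which is only sufficient for Lemke's method, is exact for this homotopy.

Sufficiency follows by adapting Eaves' use of an infeasibility certificate. Necessity is harder, because an escape to infinity must be connected to the starting point, possibly through singular points. We construct the whole connecting curve at once, in a space of holomorphic functions. Theorems 3.11 and 3.12 then treat convergence from almost every starting point under two natural invariance requirements.

Throughout, $E$ is the identity matrix, $e$ is the vector of ones, and $X=\operatorname{diag}(x)$. We write $R^n_+$ and $R^n_{++}$ for the nonnegative and positive orthants, and $\operatorname{supp}x=\{i\mid x_i\ne0\}$. Index sets used as subscripts denote subvectors and submatrices.

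Section 2 collects the definitions and the known results that we use. Section 3 proves the characterizations and ends with examples separating the classes.

## 2. Preliminaries and Definitions

Besides Sard's theorem and the Brouwer degree, we need two general results.

**Lemma 2.1.** *(see [9]) A semialgebraic set has finitely many connected components, and they are semialgebraic. Any point of a component can be joined to any point of its closure by a path lying in the component, except possibly for its endpoint. A semialgebraic half-open arc has a semialgebraic parametrization. A semialgebraic function on an interval has a limit in $[-\infty,\infty]$ at each end.*

**Lemma 2.2.** *(see [10]) (Graves' theorem) Let $\Psi$ be a $C^1$ map between real Banach spaces. If $\Psi'(a)$ is onto, then $\Psi$ maps each neighborhood of $a$ onto a neighborhood of $\Psi(a)$.*

As in [4], we assume throughout that **$N$ is invertible**. Put $A=N^{-1}M$ and $p=N^{-1}q$, so that the linear equation reads $y=Ax+p$. We call $q$, and also $p$, *feasible* if this equation has a solution $x,y\ge0$, and *strictly feasible* if it has a solution $x,y>0$. The strictly feasible vectors $p$ form an open set containing $R^n_{++}$.

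**Definition 2.3.** (see [7]) A *ray* of $A$ is a vector $\xi\neq0$ with $\xi\ge0$, $A\xi\ge0$ and $\xi^TA\xi=0$.

- $A\in\mathbf L_1$ ($A$ is semimonotone) if every nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Ax)_i\ge0$.
- $A\in\mathbf L_2$ if every ray $\xi$ has a *certificate*, that is, a vector $\eta\ne0$ with
$$\eta\ge0,\quad A^T\eta\le0,\quad \operatorname{supp}\eta\subseteq\operatorname{supp}\xi,\quad \operatorname{supp}A^T\eta\subseteq\operatorname{supp}A\xi .$$

Eaves' class is $\mathbf L=\mathbf L_1\cap\mathbf L_2$.

**Definition 2.4.** (see [11]) $A\in\mathbf P_0$ (respectively, $\mathbf P$) if all its principal minors are nonnegative (respectively, positive). $A$ is *row sufficient* if, whenever $\eta_i(A^T\eta)_i\le0$ for all $i$, all these products vanish. A *signature matrix* is a diagonal matrix with diagonal entries $\pm1$.

**Lemma 2.5.** *(see [2, 11])*

1. *$A\in\mathbf L_1$ if and only if $A^T\in\mathbf L_1$. In that case, for $p>0$ the only solution of the HLCP has $x=0$.*
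2. *$A\in\mathbf P_0$ if and only if every $u\ne0$ has an index with $u_i\ne0$ and $u_i(Au)_i\ge0$. Equivalently, $A+D$ is nonsingular for every positive diagonal matrix $D$. In that case $A+D\in\mathbf P$.*
3. *Row sufficient matrices belong to $\mathbf P_0$, and $\mathbf P_0\subseteq\mathbf L_1$.*
4. *The class $\mathbf P$ is preserved by Schur complements and by $A\mapsto SAS$ for signature matrices $S$. If $A\in\mathbf P$, the HLCP is solvable for every $p$.*

**Remark 2.6.** A $P(\tau,\alpha,\beta)$ pair is defined in [4] by the condition
$$(1+\tau)\sum_{u_iv_i>0}u_iv_i+\sum_{u_iv_i\le0}u_iv_i\ge-\alpha\|u\|^\beta\quad\text{whenever }Mu=Nv,$$
where $0\le\beta<1$. Replace $(u,v)$ by $\lambda(u,v)$, divide by $\lambda^2$ and let $\lambda\to\infty$. The right side disappears, so these pairs are exactly the $P_*$ pairs. In particular $A$ is then row sufficient [12].

## 3. Main Results

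For a starting point $(x^{(0)},y^{(0)})\in R^n_{++}\times R^n_{++}$, the homotopy equation of [4] is
$$\begin{pmatrix}(1-\mu)(Mx+q)-Ny+\mu Ny^{(0)}\\ Xy-\mu X^{(0)}y^{(0)}\end{pmatrix}=0. \tag{1}$$
Let $Z$ be its solution set in $R^n_+\times R^n_+\times(0,1]$. Let $\Gamma$ be the connected component of $Z$ containing $(x^{(0)},y^{(0)},1)$.

Put $d=y^{(0)}$, $w=X^{(0)}y^{(0)}$ and $s=(1-\mu)/\mu$. Choosing a starting point is the same as choosing $d,w>0$. Eliminating $y=(1-\mu)(Ax+p)+\mu d$ turns (1) into
$$G_i(x,s):=x_i\,[\,d_i+s(Ax+p)_i\,]-w_i=0\quad(1\le i\le n),\qquad x>0,\ s\ge0. \tag{2}$$
We use both descriptions of $Z$. Boundedness always refers to $(x,y,\mu)$, so it is equivalent to boundedness of $x$. A starting point is *regular* if $0$ is a regular value of $G$ on $R^n_{++}\times R$.

**Lemma 3.1.** *Fix $q$.*

1. *If $\Gamma$ is bounded, it contains a path from the starting point along which $\mu\to0$ and $(x,y)$ converges to a solution of the HLCP. In particular, $\Gamma$ meets $s=1$.*
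2. *Almost every starting point is regular. For such a point $\Gamma$ is a smooth half-open arc. Along it either $\|x\|\to\infty$, or $\mu\to0$ and $(x,y)$ converges to a solution. Its forward tangent $(\dot x,\dot s)$ is a positive multiple of*
$$\big(-\operatorname{adj}(G_x)\,G_s,\ \det G_x\big). \tag{3}$$

*Proof.* (1) Suppose that $s$ is also bounded on $\Gamma$. By (2), $\Gamma$ is then a compact subset of $R^n_{++}\times[0,\infty)$. By Lemma 2.1 it has a relatively compact open neighborhood $U$ there whose closure meets $Z$ only in $\Gamma$. The degree of $G(\cdot,s)$ on the slice of $U$ at $s$ is independent of $s$. It is $1$ at $s=0$ and $0$ for large $s$, a contradiction.

Hence the closure of $\Gamma$ contains a point with $\mu=0$. This point solves the HLCP, and Lemma 2.1 supplies the path.

(2) For each $d$, almost every $w$ gives a regular starting point by Sard's theorem. Then $\Gamma$ is a connected one-dimensional manifold whose only boundary point is the starting point, so it is a half-open arc. By Lemma 2.1 all coordinates have limits along it. The limits of $x$ and $s$ cannot all be finite, since $\Gamma$ is not compact. This gives the alternative.

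The vector (3) is continuous and tangent to $\Gamma$. It is nonzero, because its entries are the maximal minors of $G'$ up to sign. At the starting point its last entry is $\prod_i d_i>0$, so it points forward everywhere. □

**Definition 3.2.** The pair $(M,N)$ is *almost surely convergent* if, for every strictly feasible $q$, $\Gamma$ is bounded for almost every starting point.

This is the property established in [4] for $P(\tau,\alpha,\beta)$ pairs. The next two lemmas show what each half of Eaves' condition contributes to boundedness.

**Lemma 3.3.** *Let $A\in\mathbf L_1$. If $(x^k,s_k)\in Z$ and $\|x^k\|\to\infty$, then $\liminf s_k>0$.*

*Proof.* Otherwise pass to a subsequence on which $0<s_k\to0$, $x^k_i\to\infty$ for $i$ in a nonempty set $I$, and the other coordinates are bounded. For $i\in I$,
$$(Ax^k+p)_i=(w_i/x_i^k-d_i)/s_k\to-\infty .$$
Thus $A_{II}x^k_I<0$ for large $k$, contrary to $A\in\mathbf L_1$. □

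**Lemma 3.4.** *Let $x^k,z^k>0$ satisfy*
$$z^k=Ax^k+\theta_kp+t_kc,\qquad x_i^kz_i^k=t_kw_i\quad(1\le i\le n),$$
*where $\theta_k\in[0,1]$ and the numbers $t_k>0$ are bounded.*

1. *If $\|x^k\|\to\infty$, every limit point of $x^k/\|x^k\|$ is a ray of $A$.*
2. *If $A\in\mathbf L_2$, $p$ is feasible and $c$ is strictly feasible, then $\{x^k\}$ is bounded.*

*Proof.* (1) Suppose that $x^k/\|x^k\|\to\xi$ along a subsequence. Then $z^k/\|x^k\|\to A\xi\ge0$, and $\xi_i(A\xi)_i=\lim t_kw_i/\|x^k\|^2=0$.

(2) Suppose the sequence is unbounded. Take $\xi$ as in (1), let $\eta$ be a certificate, and put $\gamma=-A^T\eta\ge0$. The identity $\eta^T(y-Ax)=\eta^Ty+\gamma^Tx$ gives $\eta^Tp\ge0$ and $\eta^Tc>0$. Applied to $(x^k,z^k)$ and divided by $t_k$, it gives
$$\sum_i\frac{\eta_iw_i}{x_i^k}+\sum_i\frac{\gamma_iw_i}{z_i^k}=\frac{\theta_k}{t_k}\,\eta^Tp+\eta^Tc\ \ge\ \eta^Tc>0 .$$
If $\eta_i>0$, then $\xi_i>0$ and $x_i^k\to\infty$. If $\gamma_i>0$, then $(A\xi)_i>0$ and $z_i^k\to\infty$. So the left side tends to zero, a contradiction. □

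We now show that both halves are necessary.

**Lemma 3.5.** *If $A\notin\mathbf L_1$, then for every $q$ there is a nonempty open set of starting points for which $\Gamma$ lies in $\{s<1\}$ and is unbounded.*

*Proof.* By Lemma 2.5 there is $\eta\ge0$ with support $B\ne\emptyset$ such that $\gamma_i:=-(A^T\eta)_i>0$ for $i\in B$. For a constant $K$, consider the starting points with
$$d_i<1,\ \ w_i>K\quad(i\in B),\qquad\qquad d_i>K,\ \ x_i^{(0)}<1\quad(i\notin B).$$
Let $\Omega$ be the set of points of $Z$ with $s\le1$ and $x_i\le2$ for all $i\notin B$. On $\Omega$, equation (2) gives
$$\sum_{i\in B}\Big(\frac{\eta_iw_i}{x_i}+s\gamma_ix_i\Big)=\eta^Td+s\,\eta^Tp+s\sum_{i\notin B}(A^T\eta)_ix_i\le c_1 .$$
Hence $sx_i\le c_1/\gamma_i$ for $i\in B$, and so $|s(Ax+p)_i|\le c_2$ for all $i$. The constants $c_1,c_2$ depend only on $A$, $p$ and $\eta$.

If $K>2c_2$, then $x_i\le x_i^{(0)}d_i/(d_i-c_2)<2$ for $i\notin B$. The displayed inequality also gives $2\sqrt{s\eta_i\gamma_iw_i}\le c_1$ for $i\in B$, so $s<1$ when $K$ is large.

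For such $K$, the set $\Omega$ is both open and closed in $Z$, and it contains the starting point. Thus $\Gamma\subseteq\Omega\subseteq\{s<1\}$, and $\Gamma$ is unbounded by Lemma 3.1. □

**Lemma 3.6.** *Let $\xi$ be a ray without a certificate. Put $B=\operatorname{supp}\xi$ and $C=\operatorname{supp}A\xi$, and let $J$ consist of the remaining indices. There are a strictly feasible $p$ and a vector $\bar x\ge0$ with support $J$ such that $r=A\bar x+p$ satisfies $r_B<0$ and $r_{C\cup J}>0$.*

*Proof.* Since there is no certificate, Motzkin's theorem of the alternative gives $v\in R^n$ with $v_C\ge0$ and $(Av)_B>0$. Choose $\bar x\ge0$ with support $J$ and $\lambda>0$ so that $\hat x=\bar x+v+\lambda\xi\ge0$. Put
$$p_B=-(A\bar x)_B-\tfrac12(Av)_B .$$
Then $r_B=-\frac12(Av)_B<0$ and $(A\hat x+p)_B=\frac12(Av)_B>0$. For $i\notin B$, take $p_i$ so large that $r_i>0$ and $(A\hat x+p)_i>0$. A small positive perturbation of $\hat x$ shows that $p$ is strictly feasible. □

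**Lemma 3.7.** *If $A\notin\mathbf L_2$, there are a strictly feasible $q$ and a starting point such that $Z$ contains a real analytic curve, parametrized by $\mu\in(\frac12,1]$, which begins at the starting point and satisfies $\|x\|\to\infty$ as $\mu\downarrow\frac12$.*

*Proof.* Use the notation of Lemma 3.6, and put $\zeta=A\xi$ and $b=-r_B>0$. We look for a curve
$$s=1-\sigma,\qquad x(\sigma)=\frac{\xi}{\sigma}+\bar x+u(\sigma),\qquad0<\sigma\le1, \tag{4}$$
with $u$ small. Along it $Ax+p=\zeta/\sigma+r+Au$.

*Step 1: the equations.* For $\varepsilon>0$, set
$$d_i=1/\varepsilon,\ \ w_i=\bar x_i/\varepsilon\quad(i\in J),\qquad\qquad d_i=1,\ \ w_i=\varepsilon\quad(i\in C).$$
The vectors $d_B,w_B$ remain unknown. Multiply equation $i$ of (2) by $\sigma$ for $i\in B\cup C$, and by $\varepsilon$ for $i\in J$. We obtain $\Phi(u,d_B,w_B,\varepsilon)=0$, where
$$\Phi_i=\begin{cases}(\xi_i+\sigma u_i)\,[\,d_i+(1-\sigma)(r+Au)_i\,]-\sigma w_i,&i\in B,\\[2pt] u_i\,[\,\sigma+(1-\sigma)(\zeta_i+\sigma(r+Au)_i)\,]-\sigma\varepsilon,&i\in C,\\[2pt] (\bar x_i+u_i)\,[\,1+\varepsilon(1-\sigma)(r+Au)_i\,]-\bar x_i,&i\in J.\end{cases}$$
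These expressions make sense for every real $\varepsilon$. They vanish identically in $\sigma$ at the base point
$$u=0,\qquad d_i=b_i,\quad w_i=b_i\xi_i\quad(i\in B),\qquad\varepsilon=0 .$$

*Step 2: the function space.* Define
$$P(\sigma)=\sigma^2\operatorname{diag}(b)+(1-\sigma)\operatorname{diag}(\xi_B)A_{BB},$$
$$g_i(\sigma)=\sigma+(1-\sigma)(\zeta_i+\sigma r_i)\quad(i\in C).$$
The leading coefficient of $P$ is invertible, so $\det P$ is a nonzero polynomial. Each $g_i$ is positive on $[0,1]$.

Let $\Delta$ be the closed $\rho$-neighborhood of $[0,1]$ in the complex plane. Choose $\rho>0$ so small that no $g_i$ vanishes on $\Delta$ and all zeros of $\det P$ in $\Delta$ lie in $[0,1]$. Let $\mathcal A$ be the real Banach algebra, with the maximum norm, of functions that are continuous on $\Delta$, holomorphic inside it, and real on the real axis. Then
$$\Phi:\mathcal A^n\times R^B\times R^B\times R\to\mathcal A^n$$
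is a continuous polynomial map, and hence is $C^1$.

*Step 3: the derivative is onto.* At the base point, the derivative of $\Phi$ in the direction $(u,d',w',0)$ has components
$$\begin{cases}\sigma^2b_iu_i+(1-\sigma)\xi_i(Au)_i+\xi_id_i'-\sigma w_i',&i\in B,\\ g_iu_i,&i\in C,\\ u_i,&i\in J.\end{cases}$$
Any prescribed components on $C\cup J$ are attained by a choice of $u_C,u_J$. The terms $\xi_id_i'-\sigma w_i'$ give an arbitrary real vector polynomial of degree at most one. It therefore suffices to write each $f\in\mathcal A^B$ as
$$f=Pu_B+h_0,\qquad u_B\in\mathcal A^B,\quad\deg h_0\le1. \tag{5}$$

Let $h$ be a real vector polynomial that interpolates $f$ at the zeros of $\det P$ in $\Delta$, counted with multiplicity. Then $(f-h)/\det P\in\mathcal A^B$. Since $P$ has degree two and an invertible leading coefficient, long division gives $h=Ph_1+h_0$ with real vector polynomials $h_1,h_0$ and $\deg h_0\le1$. Now (5) holds with
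$$u_B=h_1+\operatorname{adj}(P)\,\frac{f-h}{\det P}.$$

*Step 4: the curve.* By Step 3, the map $(u,d_B,w_B,\varepsilon)\mapsto(\Phi,\varepsilon)$ has a surjective derivative at the base point. Lemma 2.2 gives zeros of $\Phi$ with $\varepsilon>0$ arbitrarily close to that point.

For a sufficiently close zero we have $d,w>0$, and $x_i(\sigma)>0$ on $(0,1]$ for $i\in B\cup J$. For $i\in C$, the bracket in $\Phi_i$ is close to $g_i$ and hence positive on $[0,1]$. So $\Phi_i=0$ gives $x_i(\sigma)=u_i(\sigma)>0$ on $(0,1]$.

Thus (4) lies in $Z$. At $\sigma=1$ we have $s=0$, so the curve begins at the starting point. As $\sigma\downarrow0$, we have $\mu=1/(2-\sigma)\downarrow\frac12$ and $x_i\to\infty$ for $i\in B$. □

**Theorem 3.8.** *Let $N$ be invertible. The following are equivalent.*

- *(a) $N^{-1}M\in\mathbf L$.*
- *(b) For every feasible $q$ and every starting point, $Z$ is bounded.*
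- *(c) For every strictly feasible $q$ and every starting point, $\Gamma$ is bounded.*

*Proof.* Assume (a), let $q$ be feasible, and suppose that $(x^k,s_k)\in Z$ with $\|x^k\|\to\infty$. By Lemma 3.3, $t_k=1/s_k$ is bounded for large $k$. By (2), the vectors $z^k=Ax^k+p+t_kd$ satisfy $x_i^kz_i^k=t_kw_i$. This contradicts Lemma 3.4 with $c=d$, so (b) holds. Clearly (b) implies (c). Lemmas 3.5 and 3.7 show that (c) implies (a). □

Combining this with Lemma 3.1, we obtain:

**Corollary 3.9.** *Let $N^{-1}M\in\mathbf L$. For any $q$ and any starting point, $\Gamma$ is bounded if and only if $q$ is feasible. If $q$ is feasible, $\Gamma$ contains a path from the starting point converging to a solution, and for almost every starting point $\Gamma$ is itself such a path and is smooth.*

The starting point constructed in Lemma 3.7 may be exceptional. For $P_0$-matrices, failure occurs on an open set. A *weighted center* for $(p,w)$ is a solution of
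$$y=Ax+p,\qquad Xy=w,\qquad x,y>0 .$$
The points of $Z$ with $s=1$ correspond to the weighted centers for $(p+d,w)$.

**Lemma 3.10.** *Let $A\in\mathbf P_0\setminus\mathbf L_2$. There are a strictly feasible $p$ and $w^*>0$ such that no pair $(p',w)$ near $(p,w^*)$ has a weighted center. Consequently $(M,N)$ is not almost surely convergent.*

*Proof.* Use Lemma 3.6. Put $w_i^*=\bar x_ir_i$ for $i\in J$, and $w_i^*=1$ otherwise. The matrix $\operatorname{diag}(r_J)+\operatorname{diag}(\bar x_J)A_{JJ}$ is nonsingular by Lemma 2.5. For $(p',w)$ near $(p,w^*)$, the implicit function theorem therefore gives $\tilde x\ge0$ with support $J$ such that
$$\tilde x_i(A\tilde x+p')_i=w_i\quad(i\in J),\qquad(A\tilde x+p')_B<0 .$$

Suppose that $(x,y)$ is a weighted center for $(p',w)$. Put $x'=\tilde x+\lambda\xi$ and $y'=Ax'+p'$. For large $\lambda$:

- on $B$ we have $x_i'>x_i$ and $y_i'<0<y_i$;
- on $C$ we have $x_i'=0<x_i$ and $y_i'>y_i$;
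- on $J$ we have $x_i'y_i'=x_iy_i$, with all four numbers positive.

So $u=x'-x\neq0$ satisfies $u_i(Au)_i<0$ whenever $u_i\ne0$. This contradicts Lemma 2.5.

For small $d$ and $w$ near $w^*$, it follows that $Z$ misses $s=1$. Then $\Gamma$ is unbounded by Lemma 3.1. □

The HLCP is unchanged if some pairs of variables $x_i,y_i$ are interchanged and the columns $(M_i,N_i)$ are replaced by $(-N_i,-M_i)$. We call the resulting pair an *exchange* of $(M,N)$ if its second matrix is invertible. The pair $(M,N)$ itself counts as an exchange.

**Theorem 3.11.** *Let $N$ be invertible. The following are equivalent.*

- *(a) $N^{-1}M\in\mathbf P_0\cap\mathbf L$.*
- *(b) For every strictly feasible $q$ and every $w>0$, there is exactly one weighted center.*
- *(c) Every exchange of $(M,N)$ is almost surely convergent.*
- *(d) For every feasible $q$ and every starting point, the infeasible-interior-point equations*
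$$Mx-Ny+q=\mu\,(Mx^{(0)}-Ny^{(0)}+q),\qquad Xy=\mu X^{(0)}y^{(0)} \tag{6}$$
*have exactly one positive solution for each $\mu\in(0,1]$, and it converges to a solution of the HLCP as $\mu\to0$.*

*Proof.* (a)⇒(b). Choose $d>0$ so small that $p-d$ is feasible. By Corollary 3.9, the component $\Gamma$ for $p-d$ meets $s=1$, which gives a weighted center for $(p,w)$. If there were two, the difference $u\ne0$ of their $x$-parts would satisfy $u_i(Au)_i<0$ whenever $u_i\ne0$. This contradicts Lemma 2.5.

(b)⇒(a). If $A\notin\mathbf P_0$, then $Au=-Du$ for some $u\ne0$ and some positive diagonal $D$. Take $x>0$ with $x+u>0$. The points $(x,D(x+u))$ and $(x+u,Dx)$ are distinct weighted centers for the same data, contrary to (b). So $A\in\mathbf P_0\subseteq\mathbf L_1$, and Lemma 3.10 gives $A\in\mathbf L_2$.

(b)⇒(c). Property (b) is unchanged by exchanges. Hence every exchange satisfies (a), and Theorem 3.8 applies.

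(c)⇒(a). Suppose that $\det A_{II}<0$ for some $I$. Then interchanging the variables in $I$ gives an exchange $(M',N')$, and $N'^{-1}M'\in\mathbf L_1$ by Lemma 3.5. Take $q=N'e$. This problem is strictly feasible, and by Lemma 2.5 it has just one solution. In the original variables, that solution consists of the indicator vector $x^*$ of $I$ and $y^*=e-x^*$.

Apply the homotopy to the original pair. By (c) and Lemma 3.1, there is a regular starting point for which $x\to x^*$ and $s\to\infty$ along $\Gamma$. Then
$$s^{-1}G_x=XA+\operatorname{diag}(Ax+p+d/s)\ \longrightarrow\ X^*A+\operatorname{diag}(y^*).$$
The limit has determinant $\det A_{II}<0$. By (3), $s$ eventually decreases along $\Gamma$, a contradiction. So $A\in\mathbf P_0$, and Lemma 3.10 gives $A\in\mathbf L_2$.

(a), (b)⇒(d). The vector $c=y^{(0)}-Ax^{(0)}$ is strictly feasible. The first equation of (6) reads $y=Ax+(1-\mu)p+\mu c$, and its constant term is strictly feasible. So (b) gives a unique positive solution. This solution is semialgebraic in $\mu$, and it is bounded by Lemma 3.4. It therefore converges as $\mu\to0$, and the limit solves the HLCP.

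(d)⇒(b). Let $p'$ be strictly feasible and $w>0$. Put
$$x_i^{(0)}=y_i^{(0)}=\sqrt{w_i/\mu},\qquad c=y^{(0)}-Ax^{(0)},\qquad p=\frac{p'-\mu c}{1-\mu}.$$
Since $\mu c=O(\sqrt\mu)$, the vector $p$ is feasible for small $\mu$. For such $\mu$, the solution of (6) is a weighted center for $(p',w)$. For uniqueness, apply (d) to the problem $p'$ at $\mu=1$, with this center as the starting point. □

A hypothesis stated through the products $u_iv_i$ and the norm $\|u\|$, such as the one in Remark 2.6, is unchanged when $(M,N)$ is replaced by $(MS,NS)$ for a signature matrix $S$. The next theorem gives the weakest such hypothesis that ensures almost sure convergence.

Its proof uses the inclusion of the row sufficient matrices in $\mathbf L$. For sufficient matrices this inclusion is due to Adler, Cottle and Verma [13]; see also their study of row sufficiency [14]. We prove it for completeness and do not claim it as new.

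**Theorem 3.12.** *Let $N$ be invertible. The pair $(MS,NS)$ is almost surely convergent for every signature matrix $S$ if and only if $N^{-1}M$ is row sufficient.*

*Proof.* The matrix associated with $(MS,NS)$ is $SAS$.

Suppose that $A$ is not row sufficient. After replacing $A$ by a suitable $SAS$, there is $\eta\ge0$ with $\gamma=-A^T\eta\ge0$ and $\eta_j\gamma_j>0$ for some $j$. A point of $Z$ with $s=1$ satisfies
$$\eta^T(p+d)=\sum_i\Big(\frac{\eta_iw_i}{x_i}+\gamma_ix_i\Big)\ge2\sqrt{\eta_j\gamma_jw_j}.$$
For any $p$, this inequality fails on a nonempty open set of starting points. For those points $\Gamma$ is unbounded by Lemma 3.1.

Conversely, let $A$ be row sufficient. Then so is each $SAS$. By Theorem 3.8 and Lemma 2.5, it suffices to prove $A\in\mathbf L_2$.

Let $\xi$ be a ray, and define $B,C,J$ as in Lemma 3.6. Let $D$ be diagonal, with entries $0$ on $B$ and $1$ elsewhere. For $\varepsilon>0$ we have $A^T+D+\varepsilon E\in\mathbf P$. Hence there is $\eta$ such that $g=(A^T+D+\varepsilon E)\eta-\xi$ satisfies
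$$\eta_B,\,g_B\ge0,\qquad\eta_C,\,g_C\le0,\qquad g_J=0,\qquad\eta_ig_i=0\ \text{ for all }i. \tag{7}$$
Indeed, eliminating $\eta_J$ and changing signs on $C$ turns (7) into a complementarity problem with a $P$-matrix.

Since $D\xi=0$ and $(A\xi)^T\eta\le0$, we have $0\le\xi^Tg\le\varepsilon\,\xi^T\eta-\|\xi\|^2$. So $\|\eta\|\to\infty$ as $\varepsilon\to0$. A limit point $\bar\eta$ of $\eta/\|\eta\|$ satisfies (7) with $\bar g=(A^T+D)\bar\eta$. Therefore
$$\bar\eta_i(A^T\bar\eta)_i=-D_{ii}\bar\eta_i^2\le0\quad\text{for all }i,$$
and row sufficiency gives $D\bar\eta=0$. Thus $\bar\eta\ge0$ is supported in $B$, and $\bar g=A^T\bar\eta$. Finally, $\xi^T\bar g=(A\xi)^T\bar\eta=0$ gives $\bar g_B=0$. So $\bar\eta$ is a certificate. □

We close with examples. Except in the first, $N=E$.

**Example 3.1.** Example 3.2 of [4] reports convergence from $(e,e)$ for a problem in which $p_3=2$ and the third row of $A$ is $(0,0,-1)$. Here $A\notin\mathbf L_1$, so other starting points must fail. The third equation of (2) is
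$$d_3(x_3-x_3^{(0)})=s\,x_3(x_3-2).$$
If $x_3^{(0)}>2$, then $x_3>2$ and $s<d_3/2$ throughout $\Gamma$. The path never approaches $\mu=0$.

**Example 3.2.** Let
$$A_1=\begin{pmatrix}0&0\\1&1\end{pmatrix},\quad A_2=\begin{pmatrix}1&1&1\\1&1&0\\0&0&1\end{pmatrix},\quad A_3=\begin{pmatrix}1&2\\2&1\end{pmatrix},\quad A_4=\begin{pmatrix}0&-1\\0&1\end{pmatrix}.$$

The matrix $A_1$ is row sufficient, but $u=(-2,1)^T$ shows that it is not a $P_*$-matrix.

The matrices $A_2,A_3$ are nonnegative and have no rays, so they belong to $\mathbf L$. We have $A_2\in\mathbf P_0$ and $A_3\notin\mathbf P_0$. The vector $\eta=(2,-2,-1)^T$ shows that $A_2$ is not row sufficient.

For $A_4\in\mathbf P_0$, every feasible problem is solved by $x=(0,\max\{0,-p_2\})^T$, so Lemke's method applies [8]. But the ray $(1,0)^T$ has no certificate. By Lemma 3.10, the homotopy fails on an open set of starting points for some strictly feasible problem.

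**Example 3.3.** This example shows that "every starting point" in Theorem 3.8(c) cannot be replaced by "almost every starting point". Let
$$A_5=\begin{pmatrix}0&0&0&1\\-3&1&2&0\\-3&2&1&0\\5&-2&-2&1\end{pmatrix}.$$
For nonzero $x\ge0$, the first index with $x_i>0$ has $(A_5x)_i\ge0$. So $A_5\in\mathbf L_1$.

A ray must have $\xi_1>0$ and $\xi_4=0$. With $\xi_1=1$, rows 2 and 3 leave $(\xi_2,\xi_3)=(3,0)$, $(0,3)$ or $(1,1)$. Row 4 excludes the first two, so $\xi=(1,1,1,0)^T$ is the only ray up to scaling. For a certificate, columns 2 and 3 would force $\eta_2=\eta_3=0$, and column 4 would then force $\eta_1=0$. Hence $A_5\notin\mathbf L$.

Now fix any $q$ and a regular starting point, and suppose that $\|x\|\to\infty$ along $\Gamma$. Put $t=1/s$ and $z=A_5x+p+td$. By Lemmas 3.3 and 3.4, $t$ is eventually bounded and $x_1,x_2,x_3,z_4\to\infty$. Consequently $z_1,z_2,z_3,x_4\to0$.

By (3) and Cramer's rule, $\dot x_1$ has the sign of $\det(-G_s,G_{x_2},G_{x_3},G_{x_4})$. Here
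$$-G_s=t(Xd-w),\qquad G_x=s\,(XA_5+\operatorname{diag}(z)).$$
Remove the positive factors $t,s$, and divide the rows by $x_1,x_2,x_3,z_4$. The determinant then tends to
$$\det\begin{pmatrix}d_1&0&0&1\\d_2&1&2&0\\d_3&2&1&0\\0&0&0&1\end{pmatrix}=-3d_1<0 .$$
So $x_1$ eventually decreases, a contradiction. Therefore $(A_5,E)$ is almost surely convergent.

| Matrix | $P_*$ | Row sufficient | $\mathbf P_0\cap\mathbf L$ | $\mathbf L$ | Almost surely convergent |
|---|---|---|---|---|---|
| $A_1$ | no | yes | yes | yes | yes |
| $A_2$ | no | no | yes | yes | yes |
| $A_3$ | no | no | no | yes | yes |
| $A_4$ | no | no | no | no | no |
| $A_5$ | no | no | no | no | yes |

TABLE 1. Results of Examples 3.2 and 3.3

By Theorem 3.8, Lemma 3.5 and these examples, the matrices of almost surely convergent pairs form a class strictly between $\mathbf L$ and $\mathbf L_1$. We leave open its exact description when no invariance is required.
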